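\documentclass{article}

\usepackage{times}
\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\orat}{$\mathbb{O}$-rating}
\newcommand{\prat}{$\mathbb{P}$-rating}
\newcommand{\brat}{$\mathbb{B}$-rating}
\newcommand{\srat}{$\mathbb{S}$-rating}
\newcommand{\E}{\mathbb{E}}
\newcommand{\capt}{\operatorname{cap}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Personalised rating systems \\ with near-optimal resistance to bribery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the design of personalised rating systems. Each of $n$ customers has at least one voting friend, and is shown a rating between the lowest and the highest evaluation of her friends. A briber with no budget limit pays a fixed price per person to change evaluations or to recruit non-voters. When all customers are worth the same to the briber we solve the design problem exactly. On every network one system minimises the briber's worst-case revenue for all sets of voters and all prices, and it is bribery-proof precisely when the price reaches a density parameter $\rho$. Our main result allows the briber an arbitrary stake in $[-1,1]$ in each customer, unknown to the designer. On every network we construct a non-linear system that is bribery-proof at price $O(\rho\log\log n)$, whoever votes. Weighted averages cannot achieve this: on some networks, every system whose weights do not depend on the values of the evaluations needs price $\Omega(\rho\sqrt{\log n})$ for some set of voters. A recent lower bound for dynamic graph orientation implies that price $O(\rho)$ cannot be guaranteed by any system.
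\end{abstract}

\section{Introduction}

Suppose that you run a review site, and that you have promised your users ratings based on what their friends think. One user is followed by half the town, so every restaurant would gladly pay for her five stars. You respond by giving less weight to her and more to the other friends of her followers. Your weights now depend on who has voted, and this opens a second line of attack. A restaurant pays a silent user to vote, your weights rearrange themselves, and its rating goes up among the customers who spend most. You see only the final ballots, so you cannot tell which voter was recruited. What should you display?

\citet{GT16} introduced the model behind this story. They compared \orat, the average of all evaluations, with \prat, the average over one's friends, and found that neither is bribery-proof in general. Under \prat{} they bounded the gain from bribing one person by the size of her neighbourhood. Their analysis leaves open how well \emph{any} personalised system can resist bribery. We answer this question exactly when all customers are equally valuable, and up to a factor $O(\log\log n)$ when they are not.

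\medskip\noindent{\bf Contribution}
We allow every system that shows each customer a value in the range of her voting friends' evaluations. Call a customer \emph{captive} to a group of voters if all her voting friends belong to it. Given the set $V$ of voters, let $\rho(V)$ be the largest number of captives per member over all groups. Bribing a person has a fixed price, and the briber has no budget limit.

\begin{itemize}
\item If the briber maximises the sum of the ratings, a single system, \brat, minimises his worst-case revenue for every $V$ and every price. It is bribery-proof at price $\rho(V)$, and no system is bribery-proof below that price (Theorem~\ref{thm:balanced}). \prat{} can need a price that is $\Omega(n)$ times higher.

\item Our main result is a system, \srat, under which bribing $j$ people moves the whole vector of ratings by $O(j\rho(V)\log\log n)$ in $\ell_1$ norm (Theorem~\ref{thm:main}). This holds on every network, whatever its degrees. A price of $O(\rho(V)\log\log n)$ therefore deters a briber with arbitrary stakes in $[-1,1]$ in the individual customers.

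\item \srat{} is not linear in the evaluations, and it cannot be. On some networks, every system that takes weighted averages, with weights depending only on the network and on who votes, loses a factor $\Omega(\sqrt{\log n})$ against such a briber (Theorem~\ref{thm:averaging}). Some unbounded factor is lost by all systems (Proposition~\ref{prop:unbounded}).
\end{itemize}

\noindent{\bf Related research lines}
We draw on three bodies of work.

\begin{description}
\item[Bribery in rating systems]
\citet{GST18,GST20} continued the study of \prat{} and showed that optimal manipulation is NP-complete. Bribery has also been analysed for reputation-based rankings \citep{SRBC20} and as a game among sellers \citep{ZMLL19}. These papers examine particular systems, whereas we optimise over all of them. Bounding the effect of a single voter is also the aim of \citet{AGHV24}, for global scores without a network.

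\item[Balanced allocations]
The weights of \brat{} are the classical balanced, or egalitarian, allocation \citep{Meg74,Fuj80,Haj90}. Its properties in Lemma~\ref{lem:balanced} are known, including its monotonicity (see also \citealp{Dut90}). What we add in Section~\ref{sec:balanced} is its optimality against bribery among all systems.

\item[Stable assignments]
When customers have two voting friends, choosing weights amounts to fractionally orienting a graph. \citet{BF99} maintain bounded out-degree in a changing graph of bounded arboricity with $O(\log n)$ amortised reversals. This was recently improved to $O(\log\log n)$ \citep{HW26,Dhu26} and then to any fixed iterated logarithm \citep{DENS26}, and \citet{DG26} ruled out a constant. These upper bounds do not apply here, because the orientations depend on the sequence of updates. A rating depends on the current ballots alone, must withstand every single change, and serves customers with any number of friends. \citet{BKSS26} do obtain history-independent load balancing, for randomly chosen pairs of bins.
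\end{description}

\noindent{\bf Paper structure}
Section~\ref{sec:setup} defines the model. Section~\ref{sec:balanced} treats equal stakes and Section~\ref{sec:stable} arbitrary ones. Section~\ref{sec:boundaries} proves the two lower bounds for arbitrary stakes, and Section~\ref{sec:conclusions} lists what remains open.

\section{Basic setup}\label{sec:setup}

We write $(u)_+=\max\{u,0\}$ and $\clip(u)=\min\{1,(u)_+\}$.

\subsection{Restaurant and customers}

A set $C$ of $n$ customers forms an undirected network. The set $N(c)$ of \emph{friends} of $c$ consists of $c$ and her neighbours. An \emph{evaluation} is a vector $x\in([0,1]\cup\{*\})^C$, where $*$ means no opinion, and its set of \emph{voters} is $V(x)=\{v\mid x_v\neq *\}$. Following \citet{GT16}, we only consider sets of voters $V$ that are \emph{admissible}, meaning that $N(c)\cap V\neq\emptyset$ for all $c$.

\begin{definition}
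For $S\subseteq V$ let $\capt_V(S)=|\{c\in C\mid N(c)\cap V\subseteq S\}|$. The \emph{density} of $V$ is
$$\rho(V)=\max_{\emptyset\neq S\subseteq V}\frac{\capt_V(S)}{|S|}.$$
\end{definition}

\noindent Observe that $1\leq n/|V|\leq\rho(V)\leq n$.

\subsection{Rating systems}

\begin{definition}\label{def:system}
A \emph{(personalised rating) system} on a network is a map $F$ that assigns to each evaluation $x$ and each customer $c$ a number with
$$\min_{v\in N(c)\cap V(x)}x_v\;\leq\;F_c(x)\;\leq\;\max_{v\in N(c)\cap V(x)}x_v.$$
\end{definition}

\noindent Nothing else is required. In particular, the position of $F_c(x)$ in this interval may depend on the entire network and on all evaluations.

A \emph{weighting} for $V$ gives each customer $c$ a probability vector $(w_{cv})_v$ supported on $N(c)\cap V$. The \emph{load} of a voter is $\ell_v=\sum_c w_{cv}$. The total load of a set $S\subseteq V$ is at least $\capt_V(S)$, so every weighting satisfies
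\begin{equation}\label{eq:load}
\rho(V)\leq\max_{v\in V}\ell_v .
\end{equation}
An \emph{averaging system} chooses a weighting $w(V)$ for each $V$ and displays $F_c(x)=\sum_v w_{cv}(V(x))\,x_v$. \prat{} is the averaging system with uniform weights, and its loads are the influence weights of \citet{GT16}.

\subsection{Utilities and strategies}

A \emph{bribe} replaces an evaluation $x$ by an evaluation $y$ with $V(y)\supseteq V(x)$. The set of bribed customers, new voters included, is $B(x,y)=\{v\mid x_v\neq y_v\}$. The briber has a \emph{stake} $\gamma_c\in[-1,1]$ in each customer. A restaurant has non-negative stakes, which reflect how much each customer spends, while a rival has negative ones. We speak of \emph{equal stakes} when $\gamma_c=1$ for all $c$.

\begin{definition}
At price $p\geq0$, the \emph{revenue} of a bribe is
$$\sum_{c\in C}\gamma_c\big(F_c(y)-F_c(x)\big)-p\,|B(x,y)|.$$
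The system is \emph{bribery-proof} at $V$ if no bribe with $V(x)=V$ has positive revenue. Let $p^{=}(F,V)$ be the least price at which this holds for equal stakes, and $p^{\pm}(F,V)$ the least price at which it holds for all stakes.
\end{definition}

\noindent Maximising over the stakes gives
\begin{equation}\label{eq:threshold}
p^{\pm}(F,V)=\sup\frac{\sum_c|F_c(y)-F_c(x)|}{|B(x,y)|},
\end{equation}
where the supremum is over bribes with $V(x)=V$ and $y\neq x$.

\medskip\noindent{\bf Discussion}
\citet{GT16} work with equal stakes. They mostly charge in proportion to the change of an evaluation, and turn to a cost per person in their concluding comparison. Theorem~\ref{thm:balanced} covers both conventions, while the later results concern the price per person. We also drop their budget constraint. Our guarantees hold all the more with a budget, but our lower bounds are for a briber who has none.

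\section{Bribes under \brat}\label{sec:balanced}

Throughout this section stakes are equal. For each $V$, fix a weighting that minimises $\sum_v\ell_v^2$ and call it \emph{balanced}. \emph{\brat} is the resulting averaging system. We first recall the properties of these weights.

\begin{lemma}\label{lem:balanced}
Let $\ell$ and $\ell'$ be the balanced loads for $V$ and for $V'\supseteq V$.
\begin{enumerate}
\item[(i)] For every $p$, the set $S=\{v\in V\mid\ell_v>p\}$ has total load $\capt_V(S)$. Hence $\max_v\ell_v=\rho(V)$.
\item[(ii)] $\ell'_v\leq\ell_v$ for all $v\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a balanced weighting each customer uses only her least loaded voting friends, since otherwise a small transfer would reduce the sum of squares. So a customer who puts weight on $S$ is captive to $S$, and conversely a captive puts all her weight on $S$. Taking $p$ just below the maximal load and using \eqref{eq:load} completes (i).

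For (ii), suppose that $\ell'_v>\ell_v$, and let $A=\{u\in V\mid\ell_u\leq\ell_v<\ell'_u\}$, which contains $v$. Consider a customer who puts weight on $A$ under $V'$. All her voting friends have $\ell'$-load above $\ell_v$. Under $V$ she uses only voters of $\ell$-load at most $\ell_v$, since she has such a friend. So under $V$ all her weight is on $A$. It follows that $\sum_{u\in A}\ell'_u\leq\sum_{u\in A}\ell_u$, which contradicts the definition of $A$.
\end{proof}

\begin{theorem}\label{thm:balanced}
Fix a network, an admissible $V$ and a price $p$, and assume equal stakes. Under every system, some bribe with $V(x)=V$ has revenue at least
$$\Lambda=\max_{S\subseteq V}\big(\capt_V(S)-p|S|\big).$$
Under \brat{} no such bribe has revenue above $\Lambda$. Both statements remain true if a bribe costs $p\sum_v|y_v-x_v|$, with $*$ read as $0$.
\end{theorem}

\begin{proof}
Let all voters evaluate $0$, and bribe the members of $S$ to evaluate $1$. Every rating starts at $0$ and every captive of $S$ ends at $1$. The cost is $p|S|$ under either convention, which proves the first claim.

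For the second it is enough to treat the proportional cost, which is the smaller of the two. Let $V'=V(y)$ and read $*$ as $0$. By Lemma~\ref{lem:balanced}(ii), the sum of the ratings grows by
$$\sum_{v\in V'}\ell'_vy_v-\sum_{v\in V}\ell_vx_v\;\leq\;\sum_{v\in V'}\ell'_v(y_v-x_v).$$
The revenue is therefore at most $\sum_{v\in V'}(\ell'_v-p)_+$. With $S=\{v\in V'\mid\ell'_v>p\}$, Lemma~\ref{lem:balanced}(i) shows that this equals
\[
\capt_{V'}(S)-p|S|\;\leq\;\capt_V(S\cap V)-p|S\cap V|\;\leq\;\Lambda.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:density}
Every system has $p^{\pm}(F,V)\geq p^{=}(F,V)\geq\rho(V)$. \brat{} has $p^{=}(F,V)=\rho(V)$ for all $V$.
\end{corollary}

\begin{example}
Let a voter $h$ be adjacent to $k$ non-voters, each of whom is also adjacent to a voter of her own. Under \prat{} the load of $h$ is $1+k/2$, so bribing $h$ can pay at any lower price. Sending each non-voter to her own voter shows that $\rho(V)\leq2$, so \brat{} is bribery-proof at price $2$.
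\end{example}

\orat{} is a balanced system on the complete network, so it is bribery-proof from price $n/|V|\leq\rho(V)$ onwards. Thus, with equal stakes and a common price, personalisation never lowers the price needed to deter bribery. The best personalised system raises it by exactly the factor $\rho(V)|V|/n$.

\section{Bribes under \srat}\label{sec:stable}

We now allow arbitrary stakes. A designer who knew the honest set of voters $V$ could still achieve $p^{\pm}(F,V)=\rho(V)$, by keeping the balanced weights of $V$ and ignoring any further voter. The difficulty is that one system has to serve every $V$.

\begin{definition}
The \emph{overhead} of a system is $\max_V p^{\pm}(F,V)/\rho(V)$.
\end{definition}

We construct a system with overhead $O(\log\log n)$, called \emph{stable rating} or \srat. The main case is that of evaluations in $\{0,1,*\}$. Each person has two copies, one for each verdict, and a copy has a large capacity only if she gave that verdict. Each copy also has a level, which measures how congested it is. As an auxiliary time increases, all capacities grow and all levels fall. A customer waits until her lowest friendly copies have fallen far enough, and then leans towards the verdict they carry.

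\subsection{Levels}

Assume $n\geq3$ and set
$$a=\log_2n,\qquad\varepsilon=\frac1{\log_2(32n)},\qquad\delta=\frac1{400n^2}.$$
Let $I=C\times\{0,1\}$ be the set of \emph{copies}, and let $I_c=N(c)\times\{0,1\}$. Given positive \emph{levels} $m=(m_i)_{i\in I}$, define for $c\in C$ and $b\in\{0,1\}$
$$Y_{cb}=\Big(\sum_{v\in N(c)}m_{(v,b)}^{-a}\Big)^{-1/a},\qquad
H_c=\Big(\frac1{Y_{c0}}+\frac1{Y_{c1}}\Big)^{-1},\qquad
q_{cb}=\frac{H_c}{Y_{cb}}.$$
Thus $q_{c0}+q_{c1}=1$. Since $n^{1/a}=2$, both $Y_{cb}$ and $H_c$ approximate a minimum:
\begin{equation}\label{eq:min}
\frac12\leq\frac{Y_{cb}}{\min_{v\in N(c)}m_{(v,b)}}\leq1,\qquad
\frac14\leq\frac{H_c}{\min_{i\in I_c}m_i}\leq1.
\end{equation}
Power means with negative exponent are concave and non-decreasing. Hence $H_c$ is concave, non-decreasing and homogeneous of degree one. It extends continuously, with value $0$, to points where a level in $I_c$ vanishes. Put
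$$\pi_{ci}=\frac{\partial\ln H_c}{\partial\ln m_i}.$$
This equals $q_{cb}(Y_{cb}/m_i)^a$ for $i=(v,b)\in I_c$ and $0$ for $i\notin I_c$, so $\sum_i\pi_{ci}=1$. Moreover,
\begin{equation}\label{eq:lowest}
\pi_{ci}\geq q_{cb}/n\quad\text{if $i$ has the lowest level in }N(c)\times\{b\}.
\end{equation}

Let $f(u)=u^{\varepsilon}/\sqrt{1-u}$ and $\Phi(u)=\int_0^uf$. The function $\Phi$ is finite and strictly convex on $[0,1]$.

\begin{definition}
For a \emph{time} $s\in\mathbb R$ and \emph{capacities} $t\in(0,\infty)^I$, let $m(s,t)$ be the unique maximiser over $[0,1]^I$ of
$$\sum_{c\in C}H_c(m)-e^{\varepsilon s}\sum_{i\in I}t_i\,\Phi(m_i).$$
\end{definition}

The maximiser is interior. If some levels were $0$, raising all of them to a small $u$ would gain at least $u/4$ by \eqref{eq:min}, at a cost of $O(u^{1+\varepsilon})$. No level is $1$, because $\partial_iH_c=\pi_{ci}H_c/m_i\leq1$ while $f(u)\to\infty$ as $u\to1$. The first-order conditions therefore hold, and they read
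\begin{equation}\label{eq:foc}
\mu_i:=\sum_cH_c\,\pi_{ci}=e^{\varepsilon s}\,t_i\,m_i\,f(m_i).
\end{equation}
The objective has a negative definite Hessian, so $m(s,t)$ is smooth by the implicit function theorem. From now on all quantities are evaluated at $m(s,t)$.

Say that $t$ \emph{supports} $V$ if $t\in[\delta,1]^I$ and every $v\in V$ has a copy of capacity $1$. The next lemma confines the relevant times to the interval
$$J=\{s\mid 1/(32n)\leq e^{\varepsilon s}\leq4\rho(V)\},$$
whose length is at most $T:=\log_2(32n)\ln(128n^2)$.

\begin{lemma}\label{lem:window}
Let $t$ support an admissible $V$. At the left end of $J$ every $H_c$ is above $1/8$, and at the right end every $H_c$ is below $1/16$.
\end{lemma}

\begin{proof}
At the left end, let $i=(c,b)$ have the lowest level of all copies. By \eqref{eq:min} we have $H_c\geq m_i/4$ and $q_{cb}\geq1/4$, so \eqref{eq:lowest} gives $\mu_i\geq m_i/(16n)$. Then \eqref{eq:foc} gives $f(m_i)\geq2$, and hence $m_i\geq3/4$. By \eqref{eq:min}, every customer $c'$ has $H_{c'}\geq3/16$.

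At the right end, write $m_v$ for the level of a copy of $v\in V$ with capacity $1$, and let $w$ be the balanced weighting for $V$. By \eqref{eq:foc}, \eqref{eq:min} and Lemma~\ref{lem:balanced}(i),
$$4\rho(V)\sum_{v\in V}m_v^{1+\varepsilon}\leq\sum_i\mu_i=\sum_cH_c\leq\sum_c\sum_{v\in V}w_{cv}m_v\leq\rho(V)\sum_{v\in V}m_v.$$
So $\sum_{v\in V}m_v(4m_v^{\varepsilon}-1)\leq0$. If $m_v\geq1/(32n)$ then $m_v^\varepsilon\geq1/2$, and the term of $v$ is at least $m_v$. Every other term is at least $-1/(32n)$. Hence $m_v\leq1/32$ for all $v\in V$. As $V$ is admissible, $H_c\leq1/32$ for all $c$.
\end{proof}

\subsection{Changing one capacity}

Fix a copy $o$. We compare the rates at which levels fall with time and with the capacity of $o$:
$$r_i=-\frac{\partial\ln m_i}{\partial s},\qquad\varphi_i=-\frac{\partial\ln m_i}{\partial\ln t_o}.$$
The corresponding rates for $H_c$ are $\bar r_c=\sum_i\pi_{ci}r_i$ and $\bar\varphi_c=\sum_i\pi_{ci}\varphi_i$. The next lemma is the heart of the proof. It bounds a sum over the whole network by a quantity that involves $o$ alone.

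\begin{lemma}\label{lem:entropy}
For all $s$ and $t$ we have $0<r_i<1$ and $\varphi_i\geq0$, and
$$\sum_{c\,:\,H_c\geq1/16}H_c\,\bar\varphi_c\,\bar r_c\;\leq\;64\,\mu_o\,r_o\ln\frac1{r_o}.$$
\end{lemma}

\begin{proof}
We first show that $r$ and $\varphi$ solve linear systems with the same symmetric matrix. Let $L_{ij}=-m_im_j\sum_c\partial_i\partial_jH_c$. The rows of $L$ sum to zero, because $\partial_iH_c$ is homogeneous of degree zero. For $i=(v,b)\in I_c$ we have $\partial_iH_c=H_c^2\,Y_{cb}^{a-1}m_i^{-a-1}$. Differentiating, and using $a\geq1$, we obtain for $j\neq i$
\begin{equation}\label{eq:conductance}
A_{ij}:=-L_{ij}\;\geq\;2\sum_cH_c\,\pi_{ci}\,\pi_{cj}\;\geq\;0.
\end{equation}
Let
$$\alpha_i=\varepsilon\mu_i,\qquad\beta_i=\frac{\mu_i\,m_i}{2(1-m_i)},\qquad M=L+\operatorname{diag}(\alpha+\beta),$$
so that $\alpha_i+\beta_i=\mu_im_if'(m_i)/f(m_i)$. Differentiate the condition $\sum_c\partial_iH_c=e^{\varepsilon s}t_if(m_i)$ with respect to $s$ and to $\ln t_o$, and multiply by $m_i$. This gives
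$$Mr=\alpha,\qquad M\varphi=\mu_o\mathbf 1_o,$$
where $\mathbf 1_o$ is the unit vector at $o$. The matrix $M$ is strictly diagonally dominant, with positive diagonal and non-positive entries elsewhere, so its inverse has non-negative entries. Hence $\varphi\geq0$ and $r>0$. Since $M(\mathbf 1-r)=\beta$, we also have $r<1$.

Next we apply $M$ to the vector $h$ with entries $h_i=r_i\ln(1/r_i)$. Let $D(u,v)=u\ln(u/v)-u+v$, which is non-negative for $u,v>0$. We have
$$h_i-h_j=-(1+\ln r_i)(r_i-r_j)+D(r_j,r_i).$$
Multiply by $A_{ij}$, sum over $j\neq i$, and substitute $(Lr)_i=\alpha_i(1-r_i)-\beta_ir_i$. After adding $(\alpha_i+\beta_i)h_i$ we get
$$(Mh)_i=\alpha_i(r_i-1-\ln r_i)+\beta_ir_i+\sum_{j\neq i}A_{ij}D(r_j,r_i).$$
The first term is non-negative. By symmetry of $M$ we have $\varphi^{\top}Mh=\mu_oh_o$, and so
\begin{equation}\label{eq:entropy}
\sum_i\beta_i\varphi_ir_i+\sum_i\sum_{j\neq i}A_{ij}\,\varphi_i\,D(r_j,r_i)\;\leq\;\mu_oh_o.
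\end{equation}

Finally, the inequality $D(r_j,er_i)\geq0$ implies $r_j\leq2r_i+D(r_j,r_i)$. If $H_c\geq1/16$, then every $i\in I_c$ has $m_i\geq1/16$ by \eqref{eq:min}. Using \eqref{eq:conductance} and $D(r_i,r_i)=0$,
$$\sum_{c\,:\,H_c\geq1/16}H_c\sum_{i,j}\pi_{ci}\pi_{cj}\varphi_ir_j
\leq2\sum_{i\,:\,m_i\geq1/16}\mu_i\varphi_ir_i+\frac12\sum_i\sum_{j\neq i}A_{ij}\varphi_iD(r_j,r_i).$$
When $m_i\geq1/16$ we have $\mu_i\leq32\beta_i$, so \eqref{eq:entropy} bounds the right-hand side by $64\mu_oh_o$.
\end{proof}

Let $t$ support an admissible $V$. Since $\partial H_c/\partial s=-H_c\bar r_c<0$, Lemma~\ref{lem:window} gives for each $u\in[1/16,1/8]$ a unique time $s_c(u,t)$ at which $H_c=u$. This time lies in $J$ and depends smoothly on $u$ and $t$. The \emph{leaning} of $c$ is the average share of verdict $1$ at these times:
$$R_c(t)=16\int_{1/16}^{1/8}q_{c1}\big(s_c(u,t),t\big)\,du.$$
This definition does not refer to $V$.

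\begin{lemma}\label{lem:lipschitz}
If $t$ supports an admissible $V$, then for every copy $o$
$$\sum_c\Big|\frac{\partial R_c}{\partial t_o}\Big|\leq2^{13}\rho(V)\,(2\ln T+3).$$
\end{lemma}

\begin{proof}
Differentiating $q_{c1}=H_c/Y_{c1}$ gives
$$\frac{\partial q_{c1}}{\partial s}=\sum_{i\in N(c)\times\{1\}}\pi_{ci}r_i-q_{c1}\bar r_c.$$
Both terms lie in $[0,\bar r_c]$, so $|\partial q_{c1}/\partial s|\leq\bar r_c$. In the same way $|\partial q_{c1}/\partial\ln t_o|\leq\bar\varphi_c$. Implicit differentiation of $H_c=u$ gives $\partial s_c/\partial\ln t_o=-\bar\varphi_c/\bar r_c$. The derivative of the integrand of $R_c$ with respect to $\ln t_o$ is therefore at most $2\bar\varphi_c$ in absolute value. Change variables by $|du|=H_c\bar r_c\,ds$, sum over $c$, and apply Lemma~\ref{lem:entropy}:
$$t_o\sum_c\Big|\frac{\partial R_c}{\partial t_o}\Big|
\leq32\int_J\sum_{c\,:\,H_c\geq1/16}H_c\bar\varphi_c\bar r_c\,ds
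\leq2^{11}\int_J\mu_or_o\ln\frac1{r_o}\,ds.$$

Write $g=(1-m_o)^{-1/2}$. On $J$, equation \eqref{eq:foc} gives $\mu_o\leq4\rho(V)\,t_o\,m_o\,g$. For all $r,\lambda>0$ we have $r\ln(1/r)\leq r\ln\lambda+1/\lambda$. We use this with $\lambda=Tg$, and then substitute $m_or_o\,ds=-dm_o$:
\begin{align*}
\int_Jm_o\,g\,r_o\ln\frac1{r_o}\,ds
&\leq\int_Jg\ln(Tg)\,m_or_o\,ds+\frac{|J|}T\\
&\leq\int_0^1\frac1{\sqrt{1-u}}\ln\frac T{\sqrt{1-u}}\,du+1=2\ln T+3.
\end{align*}
Combining the three bounds and dividing by $t_o$ proves the lemma.
\end{proof}

\subsection{From leanings to ratings}

\begin{definition}[\srat]
For an evaluation $x\in\{0,1,*\}^C$, let $t(x)$ give the copy $(v,b)$ capacity $1$ if $x_v=b$, and capacity $\delta$ otherwise. Set
$$F_c(x)=\clip\big(3R_c(t(x))-1\big).$$
For a general evaluation set $F_c(x)=\int_0^1F_c(x^{u})\,du$, where $x^u$ replaces values above $u$ by $1$ and the other values by $0$, and leaves $*$ unchanged.
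\end{definition}

\begin{lemma}\label{lem:faithful}
\srat{} is a personalised rating system.
\end{lemma}

\begin{proof}
Let $x\in\{0,1,*\}^C$, and suppose that no friend of $c$ evaluates $b$. We claim that $q_{cb}\leq1/3$ whenever $H_c\in[1/16,1/8]$. Let $i$ have the lowest level in $N(c)\times\{b\}$, and note that $t_i=\delta$. If $m_i\geq3/4$, then $Y_{cb}\geq3/8$ by \eqref{eq:min}, and the claim follows. Otherwise $f(m_i)\leq2$. As the time lies in $J$, we get from \eqref{eq:lowest} and \eqref{eq:foc}
$$\frac{q_{cb}}{16n}\leq H_c\pi_{ci}\leq\mu_i\leq8n\delta,$$
so $q_{cb}\leq128/400<1/3$. This proves the claim.

If all voting friends of $c$ evaluate $0$, the claim gives $R_c\leq1/3$ and $F_c(x)=0$. If they all evaluate $1$, it gives $R_c\geq2/3$ and $F_c(x)=1$. For general $x$ it follows that $F_c(x^u)=1$ when $u$ is below the evaluations of all these friends, and $F_c(x^u)=0$ when $u$ is above them all. Integrating gives the inequalities of Definition~\ref{def:system}.
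\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that, on every network with $n\geq3$ customers and for every bribe from $x$ to $y$, \srat{} satisfies
$$\sum_{c\in C}|F_c(y)-F_c(x)|\;\leq\;K\,\rho(V(x))\,|B(x,y)|\,\ln\ln n.$$
Hence, at every admissible $V$, it is bribery-proof for all stakes at price $K\rho(V)\ln\ln n$.
\end{theorem}

\begin{proof}
Let $V=V(x)$, and first let $x,y\in\{0,1,*\}^C$. The vectors $t(x)$ and $t(y)$ differ in at most $2|B(x,y)|$ coordinates. Move from one to the other one coordinate at a time, making all increases before any decrease. Since $V(y)\supseteq V$, every point of this path supports $V$. By Lemma~\ref{lem:lipschitz},
$$\sum_c|F_c(y)-F_c(x)|\leq3\cdot2\,|B(x,y)|\cdot2^{13}\rho(V)(2\ln T+3),$$
and $T=O(\log^2n)$. For general $x$ and $y$, apply this bound to $x^u$ and $y^u$, note that $B(x^u,y^u)\subseteq B(x,y)$, and integrate over $u$. The last statement follows from \eqref{eq:threshold}.
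\end{proof}

As the theorem controls the whole vector of ratings, the briber's utility need not be linear. The same price deters him whenever his utility is $1$-Lipschitz in each customer's rating.

\section{Boundaries of bribery-proofness}\label{sec:boundaries}

We now show that averaging systems cannot match Theorem~\ref{thm:main}, and that its factor $\log\log n$ cannot be replaced by a constant.

\subsection{Averaging systems}

We place customers on a hypercube and choose the voters according to a hidden direction $\theta$. Some customers will find voting friends only by moving along $\theta$, so their weights must reveal it. Integration by parts then shows that the weights are sensitive to single voters. This last step is borrowed from fingerprinting arguments in differential privacy \citep{DSSUV15}.

Let $k$ be a large integer and $d=2^{18}k^2$. For each $z\in\{-1,1\}^d$ the network has a \emph{reader} $c_z$, a \emph{critic} $v_z$ and a \emph{switch}. The reader $c_z$ is adjacent to her switch and to every critic $v_{z'}$ with $z'$ at Hamming distance at most $512k$ from $z$. Each critic and each switch is also adjacent to a \emph{companion} of her own. Thus $n=5\cdot2^d$ and $k=\Theta(\sqrt{\log n})$.

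Companions always vote and readers never do. A reader is \emph{active} if her switch does not vote. Given $\theta\in[-1,1]^d$, critics and switches decide independently, with
\begin{align*}
\Pr[v_z\text{ votes}]&=\clip\big(\ip\theta z/k\big),\\
\Pr[c_z\text{ is active}]&=\clip\big(12\|\theta\|_1/d-3\big)\cdot\big(1-|\ip\theta z/k+2|\big)_+.
\end{align*}
A set of voters is \emph{possible} if it has positive probability for some $\theta$.

\begin{lemma}\label{lem:possible}
For large $k$, every possible $V$ is admissible and has $\rho(V)\leq6$.
\end{lemma}

\begin{proof}
Fix $\theta$ under which $V$ has positive probability. By \eqref{eq:load} it suffices to find a weighting with loads at most $6$. Companions use themselves, critics and switches use their companions, and inactive readers use their switches.

If $c_z$ is active, then $\|\theta\|_1>d/4$ and $-3k<\ip\theta z<-k$. Let $W=\{i\mid\theta_iz_i<0\}$. Then $\sum_{i\in W}|\theta_i|\geq d/8$, so $\sum_{i\in W}\theta_i^2\geq d/64$ by Cauchy--Schwarz. Obtain $z'$ from $z$ by flipping each $i\in W$ independently with probability $\lambda|\theta_i|$, where $\lambda=256k/d$. The number of flips has mean and variance at most $256k$. The gain $\ip\theta{z'-z}$ has mean at least $8k$ and variance at most $1024k$. By Chebyshev's inequality, for large $k$, with probability at least $1/2$ there are at most $512k$ flips and the gain is at least $4k$. In that event $k\leq\ip\theta{z'}\leq1024k$, and $v_{z'}$ is a friend of $c_z$ who votes with probability one. Let the weights of $c_z$ be the law of $v_{z'}$ conditional on this event.

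Only critics with $\ip\theta{z'}\leq1024k$ receive weight. Summing the transition probabilities over the whole cube, we bound the load of such a critic by
\[
2\sum_z\Pr[z\to z']=2\prod_{i=1}^d(1+\lambda\theta_iz'_i)\leq2e^{1024k\lambda}=2e<6.\qedhere
\]
\end{proof}

Fix an averaging system $F$, and let $Q$ be the maximum of $p^{\pm}(F,V)$ over possible $V$. If $V$ is possible and $c_z$ is active, define her \emph{displacement}
$$U_z(V)=\sum_{z'}w_{c_zv_{z'}}(V)\,(z'-z)\in\mathbb R^d.$$
In all other cases let $U_z(V)=0$. Then $\|U_z(V)\|_1\leq1024k$. Write $U=\sum_zU_z$.

\begin{lemma}\label{lem:test}
Let $V$ and $V'=V\cup\{o\}$ be possible, and let $\|\xi\|_\infty\leq1/k$. Then
$$|\ip\xi{U(V')-U(V)}|\leq10^4Q+1024.$$
\end{lemma}

\begin{proof}
Put $\psi(z)=\ip\xi z/5000$. Define two assignments of values: one gives each critic $v_z$ the fractional part of $\psi(z)$, and the other that of $\psi(z)+1/2$. Both give $0$ to everyone else. On the critics adjacent to a given reader, $\psi$ ranges over an interval of length at most $2048/5000<1/2$. So on these critics one of the two assignments differs from $\psi$ by a constant.

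Suppose that $c_z$ is active under both $V$ and $V'$, so that her weights on critics sum to one in both cases. Then $|\ip\xi{U_z(V')-U_z(V)}|$ is $5000$ times the absolute change in her rating, under that assignment, when $o$ is recruited. By \eqref{eq:threshold}, for each assignment these changes sum to at most $Q$. Finally, at most one reader is active under just one of $V$ and $V'$, and she contributes at most $1024$.
\end{proof}

\begin{theorem}\label{thm:averaging}
There are networks with arbitrarily many customers $n$ on which every averaging system has overhead $\Omega(\sqrt{\log n})$.
\end{theorem}

\begin{proof}
Draw $\theta$ uniformly from $[-1,1]^d$, and then draw $V$. An active reader has $\ip\theta z<-k$ and a voting critic has $\ip\theta{z'}>0$, so $\ip\theta{U_z(V)}\geq k$ whenever $c_z$ is active. As $k\to\infty$, the ratio $\|\theta\|_1/d$ tends to $1/2$ in probability. The law of $\ip\theta z/k$ does not depend on $z$ and tends to a centred normal law with variance $2^{18}/3$. So for large $k$ each reader is active with probability at least some absolute constant $\eta>0$, and
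\begin{equation}\label{eq:correlation}
\E\ip\theta{U(V)}\geq\eta\,k\,2^d.
\end{equation}

For a critic or switch $o$, let $P_o(\theta)$ be the probability that $o$ votes. This function is Lipschitz, with $|\partial_iP_o|\leq1/k+12/d\leq2/k$ almost everywhere. Every Lipschitz function $G$ of $\theta$ satisfies
$$\E[\theta_iG]=\E\big[\tfrac12(1-\theta_i^2)\,\partial_iG\big],$$
by integration by parts. Apply this to the $i$th coordinate of $\E[U(V)\mid\theta]$, which is a multilinear polynomial in the $P_o$, and sum over $i$:
$$\E\ip\theta{U(V)}=\sum_o\E\ip{\xi^o}{U(V\cup\{o\})-U(V\setminus\{o\})},$$
where $\xi^o_i=\frac12(1-\theta_i^2)\,\partial_iP_o$, so that $\|\xi^o\|_\infty\leq1/k$.

Consider a point $\theta$ at which $P_o$ is differentiable. If $P_o(\theta)\in\{0,1\}$, then $\theta$ is an extremum and $\xi^o=0$. Otherwise both $V\cup\{o\}$ and $V\setminus\{o\}$ are possible, and Lemma~\ref{lem:test} applies. The sum is therefore at most $2\cdot2^d(10^4Q+1024)$. Comparing with \eqref{eq:correlation} gives $Q=\Omega(k)$, and by Lemma~\ref{lem:possible} the overhead is at least $Q/6$.
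\end{proof}

Negative stakes are not needed for this result. In an averaging system, replacing every value $u$ by $1-u$ reverses the sign of every change in the ratings. A briber with non-negative stakes therefore attains at least half of the supremum in \eqref{eq:threshold}.

\subsection{Arbitrary systems}

A \emph{fractional orientation} of a graph splits each edge into two non-negative shares with sum one, held by its endpoints. The load of a vertex is the sum of its shares. The \emph{recourse} of an edge insertion or deletion is the sum, over surviving edges, of the absolute change in the share of one endpoint. Let $\log^*$ denote the iterated binary logarithm. We use the following result.

\begin{proposition}[\citealp{DG26}, Corollary 4, for forests]\label{prop:dg}
Let $b\geq1$ and $j=\log^*k-\log^*b\geq6$. There is a sequence of edge insertions and deletions on $k$ vertices, in which the graph is always a forest, such that any fractional orientations with loads at most $b$ have average recourse at least $2^{j-8}$.
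\end{proposition}

\begin{proposition}\label{prop:unbounded}
There are networks with arbitrarily many customers $n$ on which every system has overhead at least $2^{(1-o(1))\log^*n}$.
\end{proposition}

\begin{proof}
Take $k$ critics who always vote. For each pair $\{u,v\}$ of critics add a non-voting reader $c_{uv}$, adjacent to $u$, to $v$ and to a switch of her own. Each switch has a companion who always votes. Thus $n=\Theta(k^2)$. For a forest $G$ on the critics, let $V_G$ be the set of voters in which exactly the switches of the edges of $G$ abstain.

Root each tree of $G$, and let the reader of an edge use its child endpoint. Let the other readers use their switches, let switches use their companions, and let critics and companions use themselves. By \eqref{eq:load}, $\rho(V_G)\leq2$.

Fix a system $F$ and let $Q=\max_Gp^{\pm}(F,V_G)$, so $Q\geq1$. Give the critics independent uniform values in $\{0,1\}$, and give the other voters value $0$. For an edge $\{u,v\}$ of $G$, let $X_{uv}$ be the expected rating of $c_{uv}$ given $x_u=1$ and $x_v=0$. When $x_u=x_v$, her rating is this common value. Hence
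$$\E[F_{c_{uv}}\mid x_u=1]-\E[F_{c_{uv}}\mid x_u=0]=\tfrac12(1+X_{uv}-X_{vu}).$$
Take this number as the share of $u$. The right-hand side shows that we obtain a fractional orientation. The left-hand side and \eqref{eq:threshold} show that its loads are at most $Q$. Two forests that differ in one edge give sets of voters that differ in one switch. Since $X_{uv}$ and $X_{vu}$ condition on disjoint events of probability $1/4$, equation \eqref{eq:threshold} bounds the recourse by $2Q$.

Proposition~\ref{prop:dg} now gives $2Q\geq2^{\log^*k-\log^*Q-8}$, an inequality that is trivial when its hypothesis fails. So $\log_2Q+\log^*Q\geq\log^*n-O(1)$, and the overhead is at least $Q/2$.
\end{proof}

\section{Conclusive remarks}\label{sec:conclusions}

The price at which a personalised rating can be made bribery-proof is governed by one parameter, the largest number $\rho(V)$ of captive customers per voter in a group. With equal stakes this price is exactly $\rho(V)$, and a weighted average attains it. With arbitrary stakes a non-linear system comes within a factor $O(\log\log n)$ on every network, whereas on some networks all averaging systems lose $\Omega(\sqrt{\log n})$.

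We have not determined the optimal worst-case overhead, which lies between $2^{(1-o(1))\log^*n}$ and $O(\log\log n)$. The constants in Theorems~\ref{thm:main} and~\ref{thm:averaging} were not optimised, and the separation between them is asymptotic. \srat{} is defined by explicit concave programs, but we have not analysed its running time. We also do not know whether its guarantee can be met by a system in which raising an evaluation never lowers anyone's rating.

\end{document}
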